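\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EBIC}{\mathrm{EBIC}_\gamma}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{^{\top}}

\begin{document}

\begin{center}
{\Large\bf Selection Consistency of EBIC for GLIM with Arbitrary Monotone Links: How the Link Determines the Critical Number of Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We find the exact worst-case penalty for selection consistency of the extended BIC in generalized linear models with a monotone link. The log likelihood need not be concave, all $2^p$ models compete, and overfitting is controlled without any assumption on the irrelevant covariates. The link turns out to decide how large the true model may be. For regular designs the critical size is of order $\{n\ln(np)\}^{1/2}$ for every non-affine link, but of order $\{n^3\ln(np)\}^{1/4}$ for the identity link in every non-normal family. Examples show that both orders are sharp.
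\end{quotation}

\section{Introduction}

When $p$ covariates are screened with $n\ll p$ observations, the best of many irrelevant covariates fits well enough to be accepted by the BIC. The extended BIC (EBIC) of Chen and Chen (2008) counters this with a charge, weighted by a parameter $\gamma$, for the number of models of each size. Two questions then arise: how large must $\gamma$ be, and how fast may the number $p_0$ of relevant covariates grow?

For generalized linear models (GLIM), Chen and Chen (2012) proved selection consistency under canonical links. Luo and Chen (2011) treated non-canonical links and diverging $p_0$. Their theorem assumes $\ln p=O(n^\kappa)$ and $p_0=O(n^b)$ with $b+\kappa<1/3$, coefficients of size at least $Cn^{-1/4}$, and stable Hessians in all sparse models. It compares only models of size $O(p_0)$. Its proof passes from a neighbourhood of the true parameter to the whole space by concavity, which fails for the cauchit link and for gamma responses with the identity link.

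Later work has weakened the rates. Barber and Drton (2015) handled logistic models of size at most $q$ when $n\gtrsim q^3\ln p$. For Bayesian selection with canonical links, Lee, Chae and Martin (2025) reached signals of order $(\ln p/n)^{1/2}$ when $p_0^3\ln p=o(n)$. Li and Lu (2026) included non-canonical links with concave log likelihood. For fixed logistic, Poisson and probit designs they require $p_0^2\ln p=o(n)$ and $p_0^3=o(n\ln p)$. Chardon, Pathak and Zhivotovskiy (2026) bounded the logistic likelihood ratio for every design. Their bound charges for the whole dimension of a model, whereas selection needs a charge for the added covariates only.

In this article we remove concavity, the Hessian conditions and the bound on the model size, and we allow signals of order $\{\ln(np)/n\}^{1/2}$. For regular designs the region $b+\kappa<1/3$ is replaced by $b+\kappa<1$ together with
\[
b<(1+\kappa)/2\ \text{ for a non-affine link},\qquad b<(3+\kappa)/4\ \text{ for the identity link}.
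\]
Neither boundary can be moved. They come from an explicit bias term in the exact penalty. For non-affine links this term is built from the classical first-order bias of the maximum likelihood estimate (McCullagh and Nelder, 1989, Section 15.2). That bias vanishes for the identity link, and we compute the next term for general designs. The exponents $1/2$ and $3/4$ have a precedent in Sartori (2003), where they govern profile and modified profile likelihood inference in stratified models. Here the likelihood is not modified, and the difference is due to the link alone.

Section 2 states and discusses the results, and Section 3 gives examples. The technical proofs are collected in the Appendix.

\section{Selection Consistency of EBIC for GLIM with monotone links}

Let $y_1,\dots,y_n$ be independent, with densities $f(y;\theta_i)=\exp\{\theta_iy-b(\theta_i)\}$ from a fixed non-degenerate exponential family. Write $\mu=b'(\theta)$ for the mean and $\mathcal V(\mu)=b''(\theta)$ for the variance function. The link $g$ is a fixed, continuous, strictly increasing function on an open interval of means; a decreasing link is covered by a change of sign. The model is $g(\mu_i)=x_i\T\beta$, with a deterministic $n\times p$ design $X$. The likelihood is taken to be zero if some $x_i\T\beta$ is outside the range of $g$.

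The true parameter $\beta_0$ has support $s_0$, and $p_0=|s_0|$. For $s\subset\{1,\dots,p\}$, let $X(s)$ be the corresponding columns and let $L_n(s)$ be the \emph{global supremum} of the likelihood over $\beta$ supported in $s$. It need not be attained. The criterion is
\[
\EBIC(s)=-2\ln L_n(s)+|s|\ln n+2\gamma\ln\binom p{|s|}.
\]
Put $\Lambda(s)=\ln L_n(s)-\ln L_n(s_0)$, $m(s)=|s\setminus s_0|$, $j(s)=|s_0\setminus s|$, and
\[
\Delta(s)=\inf_{\mathrm{supp}\,\beta\subset s}\ \sum_{i=1}^n\min\{(x_i\T\beta-x_i\T\beta_0)^2,1\}.
\]

From now on $\mu_i$ and $\sigma_i^2$ are the true means and variances. Let $W$ be diagonal with entries $W_i=\{\sigma_ig'(\mu_i)\}^{-2}$, and let $\Pi$ be the orthogonal projection onto the column space of $W^{1/2}X(s_0)$. The leverages are $\pi_i=\Pi_{ii}$, and $\pi=\max_i\pi_i$. We define a scale $\Gamma_n$ and a bias vector $d\in\mathbb R^n$ in three cases.

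\begin{description}
\item[Case I] ($g$ is not affine). Set $\Gamma_n=n\pi^2$ and $d_i=\pi_i\sigma_ig''(\mu_i)/\{2g'(\mu_i)\}$.
\item[Case II] ($g$ is affine and $\mathcal V$ is not constant). Set $\Gamma_n=n\pi^4$ and
\begin{equation}\label{d2}
d_i=(2k_ik_i'-k_i^3)\pi_i^2+k_i(S_{2i}-S_{1i})-k_i'S_{3i},
\end{equation}
where $k_i=-\mathcal V'(\mu_i)/\sigma_i$, $k_i'=k_i^2-\mathcal V''(\mu_i)/2$, and
\[
S_{1i}=\sum_j\Pi_{ij}^2k_j'\pi_j,\qquad
S_{2i}=\sum_{j,l}\Pi_{ij}k_j\Pi_{jl}^2k_l\Pi_{li},\qquad
S_{3i}=\sum_j\Pi_{ij}^3k_j .
\]
\item[Case III] (the normal linear model). Set $\Gamma_n=0$ and $d=0$.
\end{description}
In each case let $B_n=\frac12\|(I-\Pi)d\|^2$. We use the following conditions.

\begin{description}
\item[C1] $p\to\infty$, $1\le p_0\le p/2$, and $X(s_0)$ has full column rank.
\item[C2] All $\mu_i$ lie in a fixed compact interval $\mathcal K$. On a neighbourhood of $\mathcal K$, $g$ is three times continuously differentiable and $g'>0$.
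\item[C3] $\pi\le n^{-c_0}$ for some $c_0>0$, and $\pi\Gamma_n\to0$.
\end{description}

None of them involves the values of the irrelevant covariates. Under C2 we have $n\|d\|_\infty^2=O(\Gamma_n)$, so $B_n=O(\Gamma_n)$.

\begin{theorem}\label{main}
Assume C1--C3. Let $\gamma=\gamma_n\ge0$ be bounded, fix $\epsilon>0$, and put $\lambda_n=\frac12\ln n+\gamma\ln(p/p_0)$.
\begin{itemize}
\item[(1)] If $\lambda_n\ge\ln p+B_n+\epsilon\{\ln(np)+\Gamma_n\}$, there is a constant $K$ such that
\[
P\Big(\min_{s\in\mathcal A}\EBIC(s)\le\EBIC(s_0)\Big)\to0,
\]
where $\mathcal A$ consists of all $s\ne s_0$ with $m(s)\ge Kj(s)$ or $\Delta(s)\ge Kj(s)\ln(np)$. In particular, $\mathcal A$ contains every proper superset of $s_0$. The constant $K$ depends only on $\epsilon$, $\sup\gamma_n$, $c_0$, $\mathcal K$, the family and the link.
\item[(2)] If $\ln p=o(n)$ and $\lambda_n\le\ln p+B_n-\epsilon\{\ln(np)+\Gamma_n\}$, the columns outside $s_0$ can be chosen so that
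\[
P\Big(\min_{j\notin s_0}\EBIC(s_0\cup\{j\})<\EBIC(s_0)\Big)\to1 .
\]
\end{itemize}
\end{theorem}

Thus, up to the stated margin, the worst-case threshold for a given true model is
\begin{equation}\label{thr}
\gamma_n^*=\frac{\ln p-\frac12\ln n+B_n}{\ln(p/p_0)} .
\end{equation}

To express this in terms of $p_0$, call a sequence of designs \emph{regular} if the entries are uniformly bounded, $p_0\ln(np)\le n^{1-c}$ for some $c>0$, and for each fixed $k$ there is $c_k>0$ such that, for large $n$,
\begin{equation}\label{reg}
\sum_i\min\{(x_i\T v)^2,1\}\ge c_kn\min(\|v\|^2,1)\quad\text{whenever }|\mathrm{supp}\,v|\le kp_0 .
\end{equation}
Under this growth condition, (\ref{reg}) holds with probability tending to one for i.i.d.\ rows with $E(x\T v)^2\ge c\|v\|^2$ and $E(x\T v)^4\le C\|v\|^4$. Indeed, the Paley--Zygmund inequality gives $P(|x\T v|\ge c'\|v\|)\ge c'$. As $v$ ranges over sparse vectors these events pick out at most $(np)^{O(p_0)}=\exp\{o(n)\}$ subsets of a sample. By the Vapnik--Chervonenkis inequality, all their empirical frequencies then exceed $c'/2$.

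\begin{theorem}\label{crit}
Let $p_n^*=\{n\ln(np)\}^{1/2}$ in Case I and $p_n^*=\{n^3\ln(np)\}^{1/4}$ in Case II. Fix $\gamma\ge0$.
\begin{itemize}
\item[(1)] Assume C1, C2, a regular design, and $\lambda_n\ge\ln p+\epsilon\ln(np)$ for some $\epsilon>0$. In Cases I and II assume also $p_0=o(p_n^*)$. If $\min_{j\in s_0}\beta_{0j}^2\ge K'\ln(np)/n$ for a large enough constant $K'$, then with probability tending to one $s_0$ is the unique minimizer of $\EBIC$ over all $2^p$ models.
\item[(2)] Take any family and link in Case I or II, with $g\in C^3$ and $g'>0$. There is a constant $C_\gamma$ with the following property. If $p_0\sim C_\gamma p_n^*$, $p\ge2p_0$ and $p_0\ln(np)\le n^{1-c}$, then for every $K'$ there are a regular design and a $\beta_0$, satisfying C1, C2 and the signal condition in (1), for which $\EBIC$ prefers a proper superset of $s_0$ to $s_0$ with probability tending to one.
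\end{itemize}
\end{theorem}

Both theorems rest on the following likelihood ratio bounds, which can be used with other penalties as well.

\begin{theorem}\label{lr}
Assume C1--C3 and fix $\epsilon>0$. Each of the following holds with probability tending to one.
\begin{itemize}
\item[(1)] For all $s\supsetneq s_0$,
$\ \Lambda(s)\le(1+\epsilon)\ln\binom{p-p_0}{m(s)}+B_n+\epsilon\{m(s)\ln n+\Gamma_n\}$.
\item[(2)] For all $s\not\supset s_0$,
$\ \Lambda(s)\le C[\{m(s)+j(s)\}\ln(np)+\Gamma_n]-c\,\Delta(s)$, where $c,C>0$ are constants.
\item[(3)] $\Lambda(s)\ge B_n-\epsilon(\ln n+\Gamma_n)$, if $s\supset s_0$ is a given model and the column space of $W^{1/2}X(s)$ contains a vector $d'$ with $n\|d'-d\|_\infty^2=o(\Gamma_n)$.
\item[(4)] $\max_{j\notin s_0}\Lambda(s_0\cup\{j\})\ge(1-\epsilon)\ln p+B_n-\epsilon(\ln n+\Gamma_n)$, if $\ln p=o(n)$ and the columns outside $s_0$ are suitably chosen.
\end{itemize}
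\end{theorem}

We compare Theorem \ref{main} with Theorem 1 of Luo and Chen (2011). Their boundedness and eigenvalue conditions give $\pi=O(p_0/n)$, so $\Gamma_n\to0$ in their range of $p_0$. For $|s|=O(p_0)$ the same conditions give $\Delta(s)\ge c\min\{nj(s)\min_{j\in s_0}\beta_{0j}^2,\ n/p_0\}$, so all their competitors belong to $\mathcal A$. When $\ln p_0=o(\ln p)$, (\ref{thr}) reduces to their bound $1-\ln n/(2\ln p)$. Otherwise their bound needs the correction in (\ref{thr}), as Example 2 shows.

Condition C2 asks for one more derivative of $g$ than they do. It also keeps the true means in a compact set, which some of the work cited above does not require. Our results concern the minimizer of the criterion and not the cost of finding it.

\section{Examples}

\noindent{\bf Example 1} (proof of Theorem \ref{crit}(2)).
Choose $\mu_*$ with $g(\mu_*)\neq0$, such that $g''(\mu_*)\ne0$ in Case I and $\mathcal V'(\mu_*)\ne0$ in Case II. Let $N=\lfloor n/5\rfloor$ and let $H$ be an $N\times(p_0-1)$ matrix of independent random signs. Stack the blocks $H,-H,2H,-2H,0$ into a matrix $Z$ with $n$ rows, and put $X(s_0)=(\mathbf 1,Z)$. The intercept is $g(\mu_*)$ and the other coefficients equal $\{K'\ln(np)/n\}^{1/2}$.

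With probability tending to one, $\|H\T H/N-I\|=o(1)$ and, by Hoeffding's inequality, $\max_i|\mu_i-\mu_*|=o(1)$. Let $\pi_*=(p_0-1)/(10N)$ and $\Pi_1=ZZ\T/(10N)$. The weights are asymptotically equal, so $\Pi-\Pi_1$ has entries $o(\pi_*)$ and rows of norm $o(\pi_*^{1/2})$. To leading order we may therefore compute $d$ from $\Pi_1$ and $\mu_*$. The diagonal of $\Pi_1$ takes the values $\pi_*,\pi_*,4\pi_*,4\pi_*,0$ on the five blocks.

In Case II, sign symmetry removes $S_{2i}$ and $S_{3i}$. With $k,k'$ evaluated at $\mu_*$,
\[
d_i=k\pi_i\{(2k'-k^2)\pi_i-\tfrac{17}5k'\pi_*\}+o(\pi_*^2).
\]
Since $k\ne0$, the braces cannot vanish at both $\pi_*$ and $4\pi_*$. So in both cases $d=(\Gamma_n/n)^{1/2}\{x^*+o(1)\}$ uniformly, where $x^*$ has fixed block values $(t_1,t_1,t_2,t_2,0)\neq0$. The vector $x^*$ is orthogonal to $Z$ and is not constant, so $B_n\ge c\Gamma_n$.

Take $x^*$ as one irrelevant covariate and fill the other columns with random signs. The groups of rows $(i,N+i,\dots,4N+i)$ are i.i.d., and the argument following (\ref{reg}), applied to these groups, shows that the design is regular with probability tending to one. Fix a realization with all these properties.

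Now $\Gamma_n\asymp C_\gamma^2\ln(np)$ in Case I and $\Gamma_n\asymp C_\gamma^4\ln(np)$ in Case II, so C3 holds. By Theorem \ref{lr}(3), adding $x^*$ raises the log likelihood by at least $B_n/2$ with probability tending to one. It raises half the penalty by at most $\lambda_n$, which is less than $B_n/2$ for large $C_\gamma$. \qed

\medskip
\noindent{\bf Example 2.}
Consider the normal linear model with unit variance, $p=n^2$, $p_0=\lfloor n^{1/4}\rfloor$, coefficients $n^{-1/4}$, and a design of random signs. These are the irrelevant columns used in the proof of Theorem \ref{lr}(4). Hence EBIC overfits for every fixed $\gamma<6/7$, although $1-\ln n/(2\ln p)=3/4$.

\section{Appendix: Technical Proofs}

Throughout, $n$ is large, $\ell=\ln n$ and $\tau=\ell^{-1/4}$. Positive constants $c,C,A$ may change from line to line. Products of vectors are coordinatewise, $[v]$ is the diagonal matrix with diagonal $v$, and $v_S$ is $v$ with the coordinates outside $S$ set to zero. Put $N(v)=\sum_i\min(v_i^2,1)$. Let $U$ be the range of $\Pi$. Then $|\Pi_{ij}|\le\pi$, and $\|u\|_\infty\le\pi^{1/2}\|u\|$ for $u\in U$.

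Let $e_i=(y_i-\mu_i)/\sigma_i$. By C2, for some $t_0>0$,
\begin{equation}\label{mgf}
\ln E\exp(te_i)\le(1+C|t|)t^2/2\qquad(|t|\le t_0).
\end{equation}
Let $f_i(u)\in[-\infty,\infty)$ be the change in the $i$th log likelihood when the true linear predictor is increased by $W_i^{-1/2}u$. Put $F(u)=\sum_if_i(u_i)$. If $V_s$ is the column space of $W^{1/2}X(s\cup s_0)$, then $\Lambda(s)=\sup_{V_s}F-\sup_UF$ for $s\supset s_0$.

Write the corresponding changes of the mean and the natural parameter as $\sigma_iM_i(u)$ and $T_i(u)/\sigma_i$. Then $f_i'=(e_i-M_i)T_i'$, $M_i'(0)=T_i'(0)=1$, and $M_i''(0)=-\sigma_ig''(\mu_i)/g'(\mu_i)$. In a fixed neighbourhood of zero, therefore,
\begin{equation}\label{der}
f_i'(u)=e_i-u+\varphi_i(u),\qquad f_i''(u)=-1+k_ie_i+O\{|u|(1+|e_i|)\}.
\end{equation}
Here $\varphi_i=e_i\omega_i+\chi_i$, $\omega_i=T_i'-1$, $\chi_i(u)=u-M_i(u)T_i'(u)$ and $k_i=\omega_i'(0)$. Note that $\omega_i(0)=\chi_i(0)=\chi_i'(0)=0$. We multiply $\omega_i$ and $\chi_i$ by a fixed smooth cutoff, so that they are defined on $\mathbb R$ with two bounded derivatives. In Case II, $M_i(u)=u$ and $T_i'(u)=\sigma_i^2/\mathcal V(\mu_i+\sigma_iu)$, which gives
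\begin{equation}\label{id}
\varphi_i(u)=(e_i-u)\omega_i(u),\quad \omega_i(u)=k_iu+k_i'u^2+k_i''u^3+O(u^4),\quad Ee_i^3=-k_i .
\end{equation}

Besides the scalar Hoeffding and Bernstein inequalities, we use these standard results.
\begin{description}
\item[T1] (Tropp, 2012, Theorem 6.2.) If $\psi_i$ are independent and centred with $E\exp(|\psi_i|/C)\le2$, then $P(\|\Pi[\psi]\Pi\|>t)\le2n\exp\{-c\min(t^2,t)/\pi\}$.
\item[T2] (Tropp, 2012, Theorem 1.1.) Suppose a sum of independent positive semidefinite matrices, of order at most $n$ and norm at most $\pi$, has mean $\succeq tI$. Then the sum is $\succeq tI/2$ except with probability $n\exp\{-t/(8\pi)\}$.
\item[T3] (Dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3.) Given at most $n$ linear functionals of norm at most $\sigma$, a Euclidean ball of radius $R$ can be split into $\exp(CR^2\sigma^2\ell/t^2)$ sets on which each functional varies by at most $t$.
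\item[T4] (Volume bound and Sauer's lemma.) The unit ball of a $k$-dimensional normed space has a $t$-net of size $(1+2/t)^k$. A list of $L$ strict affine inequalities in $k$ variables has at most $\sum_{i\le k}\binom Li$ truth patterns.
\item[T5] (Kolmogorov; see Stout, 1974, Theorem 5.2.2.) Let $Y$ be a sum of independent centred terms bounded by $t$, with $\mathrm{Var}\,Y=1$. For fixed $\epsilon>0$, $P(Y>x)\ge\exp\{-(1+\epsilon)x^2/2\}$ if $x$ is large enough and $tx$ is small enough.
\end{description}

Finally, let $u^*$ be the point of $U\cap[-t,t]^n$ nearest to a vector $z$. Every $u$ in that set satisfies $(z-u^*)\T u\le(z-u^*)\T u^*\le\|z\|^2$. Thus
\begin{equation}\label{proj}
\|u^*\|\le\|z\|,\qquad |(z-u^*)\T u|\le\|z\|^2\|u\|_\infty/t\quad(u\in U).
\end{equation}

\subsection{The score near the true model}

For deterministic $\sigma\ge n^{-C}$, write $Y\prec\sigma$ if $P(|Y|>\ell^A\sigma)\le C\exp(-c\ell^2)$, uniformly in any indices. In this subsection every function $\Psi$ of $e$ has norm and local Lipschitz constant at most $n^C(1+\|e\|)^C$. So all moments grow at most polynomially in $n$, and $Y\prec\sigma$ implies $E(|Y|-\ell^A\sigma)_+\le C\exp(-c\ell^2)$. Hence $\prec$ passes to expectations and conditional expectations.

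Given $e'\in\mathbb R^n$, let $e^{(j)}$ be $e$ with $e_j$ replaced by $e_j'$. Let $D\Psi$ be the matrix with columns $\Psi(e^{(j)})-\Psi(e)$. Bounds on $D\Psi$ refer to the supremum over $\|e'\|_\infty\le\ell^2$. The first lemma adapts Maurey's Brownian proof of Gaussian concentration (see Pisier, 1986).

\begin{lemma}\label{conc}
If $\|D\Psi\|\prec\sigma$, then $\Psi-E\Psi=Y+Y'$, where $\|Y'\|\prec\sigma/n^2$ and $E\exp(z\T Y)\le\exp(\ell^A\sigma^2\|z\|^2)$ for all $z$. In particular, $\Psi-E\Psi\prec\sigma$ for scalar $\Psi$.
\end{lemma}

\begin{proof}
Realize $e_i$, once and for all, as a nondecreasing function of $\mathsf B_i(1)$, where $\mathsf B$ is a Brownian motion in $\mathbb R^n$ with filtration $\mathcal F_t$. For $t<1$, It\^o's formula gives $E(\Psi\mid\mathcal F_t)=E\Psi+\int_0^tH\,d\mathsf B$, where
\[
H_t=(1-t)^{-1/2}E(\Psi\mathsf g\T\mid\mathcal F_t),\qquad \mathsf g=(1-t)^{-1/2}\{\mathsf B(1)-\mathsf B(t)\}.
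\]
Let $e'$ come from an independent continuation of $\mathsf B$ after time $t$. Given $\mathcal F_t$, $\Psi(e^{(j)})$ is independent of $\mathsf g_j$. So $H_t=-(1-t)^{-1/2}E(D\Psi[\mathsf g]\mid\mathcal F_t)$. Since $e'$ has the law of $e$,
\[
E\{(1-t)\|H_t\|^2-\ell^A\sigma^2\}_+\le C\exp(-c\ell^2)\quad\text{uniformly in }t .
\]
With $t_1=1-\exp(-\ell^2)$, it follows that $\int_0^{t_1}\|H_t\|^2dt<2\ell^{A+2}\sigma^2$ except with probability $C\exp(-c\ell^2)$. Let $Y$ be the stochastic integral, stopped at $t_1$ or when this bound is reached. The exponential supermartingale gives the claim for $Y$.

At $t=t_1$, monotonicity and (\ref{mgf}) show that a level $x$ separates $e_i$ from $e_i'$ with probability at most $C\min\{(1-t_1)^{1/2},\exp(-c|x|)\}$. So $E|e_i-e_i'|\le C\exp(-c\ell^2)$. By the Lipschitz bound and H\"older's inequality, $E\|\Psi-E(\Psi\mid\mathcal F_{t_1})\|\le C\exp(-c\ell^2)$. This gives the claim for $Y'$.
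\end{proof}

Say that $\Psi\in\mathbb R^n$ has \emph{order} $s$ if $\|\Psi\|_\infty$ and the Euclidean norms of all rows and columns of $D\Psi$ are $\prec\pi^{s/2}$, while $\|D\Psi\|\prec\pi^{(s-1)/2}$. Call it \emph{flat} if also all entries of $D\Psi$ are $\prec\pi^{(s+1)/2}$. Put $a=\Pi e$, $\pi_\bullet=(\pi_i)$ and $\Pi^\circ\Psi=\Pi(\Psi-E\Psi)$. Then $e$ has order $0$, $a$ has order $1$, and $\pi_\bullet$ has order $2$.

We use the usual decoupling by a random partition. Let $P$ be a uniformly random subset of $\{1,\dots,n\}$, with expectation $E_P$. Then
\begin{equation}\label{dec}
ea=\pi_\bullet e^2+4E_P\{e_P\,(\Pi e_{P^c})\}.
\end{equation}

\begin{lemma}\label{rules}
Let $\Psi$ have order $s$, and let $k$ be any bounded deterministic vector.
\begin{itemize}
\item[(a)] Orders add under products. If $u$ has order $1$, $t\ge2$, and $|\psi_i^{(h)}(x)|\le C|x|^{t-h}$ for $h=0,1,2$, then $\psi(u)$ has order $t$. Both operations take flat vectors to flat vectors.
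\item[(b)] $\Pi^\circ\Psi$ has order $s$.
\item[(c)] If $\Psi\in U$, then $\Psi$ is flat and $\Pi^\circ(ke\Psi)$ has order $s+1$. Also, $\Pi^\circ(kea^2)$ has order $3$.
\item[(d)] If $\Psi$ is flat, then $Ee_i\Psi_i$ and $Ea_i\Psi_i$ are $\prec\pi^{(s+1)/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $\circ$ the entrywise product, $D(\Psi\Phi)=[\Psi]D\Phi+[\Phi]D\Psi+D\Psi\circ D\Phi$. If $\Phi$ has order $t$, the last matrix has absolute row and column sums $\prec\pi^{(s+t)/2}$ by Cauchy--Schwarz. Its operator norm obeys the same bound. Likewise, $D\psi(u)-[\psi'(u)]Du$ is bounded entrywise by $Du\circ Du$ times a factor $\prec\pi^{(t-2)/2}$. All the claims follow.

(b) The rows of $\Pi D\Psi$ have norm at most $\pi^{1/2}\|D\Psi\|$. Apply Lemma \ref{conc} to each coordinate. The same argument shows that, for a centred $U$-valued vector, only the bounds on the operator norm and on the columns need to be checked.

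(c) The columns of $D\Psi$ lie in $U$, which gives flatness. Next, $D(e\Psi)$ is $[e]D\Psi$ plus a diagonal matrix with entries $\prec\pi^{s/2}$. After multiplication by $\Pi[k]$, the diagonal part has norm $\prec\pi^{s/2}$ and columns $\prec\pi^{(s+1)/2}$. The other part gains the factor $\|\Pi[ke]\Pi\|\prec\pi^{1/2}$, by T1.

For the last claim, $D(a^2)=2[a]Da+Da\circ Da$. The second term has norm $\prec\pi$ and columns $\prec\pi^{3/2}$. For the first term, (\ref{dec}) and T1, applied given $P$ and $e_{P^c}$, show that $\|\Pi[kea]\Pi\|\prec\pi$.

(d) Replacing $e_i$ by zero changes $\Psi_i$ by $\prec\pi^{(s+1)/2}$ and makes it independent of $e_i$. The bound for $a_i\Psi_i$ is immediate.
\end{proof}

The next lemma constructs the point about which the likelihood will be expanded.

\begin{lemma}\label{score}
There are a random vector $\tilde e=e+\zeta$ and an event $\G$ with $P(\G)\to1$ such that, on $\G$, the point $\hat a=\Pi\tilde e$ satisfies
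\[
\|\hat a\|_\infty\le1/\ell,\qquad G:=\nabla F(\hat a)=(I-\Pi)\tilde e+d+\rho,\qquad\|\rho\|^2=o(1+\Gamma_n).
\]
Moreover $E\{1_\G\exp(z\T\zeta)\}\le2\exp(\|z\|^2/\ell)$ whenever $\|z\|_\infty\le1$.
\end{lemma}

\begin{proof}
{\it Step 1: a centred iteration.} Put $u^1=a$ and $u^{t+1}=a+\Pi^\circ\varphi(u^t)$. If $u$ has order $1$, then $\varphi(u)-keu$ has order $2$. By Lemma \ref{rules} and induction, each $u^t-a$ has order $2$.

By (\ref{der}) and T1, the map $\Pi\varphi$ has Lipschitz constant $\prec\pi^{1/2}$ on the segment between consecutive iterates. Hence $\|u^{t+1}-u^t\|\prec n^{1/2}\pi^{t/2}$. By C3 we can fix $t\ge3$ for which the right side is at most $n^{-2}$.

Put $u=u^t$ and $\zeta=\varphi(u)-E\varphi(u)$. Then $\hat a=u^{t+1}$ has order $1$, and the formula for $G$ holds with
\[
\rho=E\varphi(u)-d+\varphi(u^{t+1})-\varphi(u^t).
\]

By (\ref{dec}), $\varphi(u)$ is the centred vector $4kE_P\{e_P(\Pi e_{P^c})\}$ plus a vector of order $2$. Lemma \ref{conc} applies to the latter with $\sigma=\pi^{1/2}$. In the former, replace $\Pi e_{P^c}$ by zero when its sup norm exceeds $\pi^{1/4}$. With probability tending to one the change has norm at most $1/n$. For the modified vector $Y$, Jensen's inequality and (\ref{mgf}), applied given $P$ and $e_{P^c}$, yield $E\exp(2z\T Y)\le\exp(C\pi^{1/2}\|z\|^2)$ for $\|z\|_\infty\le1$. Cauchy--Schwarz now gives the bound on $\zeta$.

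It remains to show that $\|E\varphi(u)-d\|_\infty$ is $o(\pi)$ in Case I and $o(\pi^2)$ in Case II. In Case III, $\varphi=0$.

{\it Step 2: Case I.} The vector $\omega(u)-ka$ is flat of order $2$, so $Ee_i\omega_i(u_i)=k_i\pi_i+o(\pi)$. Also $\chi_i(u_i)-\chi_i(a_i)\prec\pi^{3/2}$. Since $Ea_i^4\le C\pi^2$ and the $\chi_i''$ are equicontinuous, $E\chi_i(a_i)=\frac12\chi_i''(0)\pi_i+o(\pi)$. Finally $\chi_i''(0)=-M_i''(0)-2k_i$, so the sum is $d_i+o(\pi)$.

{\it Step 3: Case II.} Let $\equiv$ denote equality up to $O(\ell^A\pi^{5/2})$. Put
\[
\check\Pi=I-2\Pi,\qquad \check e=\check\Pi e,\qquad \xi=\Pi\{k(e-a)a\},\qquad \vartheta^t=u^t-a-\xi .
\]
The vector $\xi$ is centred and has order $2$. By (\ref{id}), $\varphi(u^{t-1})-k(e-a)a$ equals $ke(u^{t-1}-a)+k'ea^2$ plus a vector of order $3$. So every $\vartheta^t$ with $t\ge2$ has order $3$, by Lemma \ref{rules}(c). Now substitute $u^{t-1}=a+\xi+\vartheta^{t-1}$, and note that $\Pi^\circ(ke\vartheta^{t-1})$ has order $4$. Up to a $U$-valued vector of order $4$, this gives
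\begin{equation}\label{third}
\vartheta:=\vartheta^t=\Pi^\circ\{k\check e\xi+k'(e-a)a^2+e\Psi\},\qquad\Psi=2k'a\xi+k''a^3 .
\end{equation}

Next expand (\ref{id}) at $u=a+\xi+\vartheta$. We may discard terms of order $5$, and by Lemma \ref{rules}(d) also $e$ times any flat vector of order $4$. Since $E(e_i-a_i)a_i=0$,
\begin{equation}\label{exp}
\begin{split}
E\varphi_i(u_i)\equiv{}&k_iE(\check e_i\xi_i+\check e_i\vartheta_i-\xi_i^2)\\
&+k_i'E\{(e_i-a_i)a_i^2+2e_ia_i\xi_i-3a_i^2\xi_i\}+k_i''E(e_i-a_i)a_i^3 .
\end{split}
\end{equation}
Write $\xi_i=e\T A_ie$, where $A_i=(I-\Pi)[k\,\Pi_{i\bullet}]\Pi$ has trace zero and $\Pi_{i\bullet}$ is the $i$th row of $\Pi$. Define $Q_{ij}=(A_i)_{jj}$ and $\Xi_{li}=(A_l)_{li}+(A_l)_{il}$. Explicitly,
\[
Q=\Pi[k]([\pi_\bullet]-\Pi\circ\Pi),\qquad \Xi=(\Pi\circ\Pi)[k]\check\Pi+[k\pi_\bullet]\Pi .
\]
Both matrices have norm $O(\pi)$, and rows and columns of norm $O(\pi^{3/2})$. The entries of $Q$ are $O(\pi^2)$. With $\kappa_j=Ee_j^4-3$ and deterministic $v,w$,
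\[
E(v\T e)\xi_i=-\sum_jv_jk_jQ_{ij},\qquad E(v\T e)(w\T e)\xi_i=v\T(A_i+A_i\T)w+\sum_j\kappa_jv_jw_jQ_{ij}.
\]
Put $S_{0i}=\sum_j\Pi_{ij}^2k_j^2\pi_j$, and note that $Q_{ii}=k_i\pi_i^2-S_{3i}$. We obtain
\begin{gather*}
E\check e_i\xi_i=-k_iQ_{ii}+2(S_{0i}-S_{2i}),\qquad E\xi_i^2\equiv\mathrm{tr}(A_iA_i\T)=S_{0i}-S_{2i},\\
E(e_i-a_i)a_i^2=-Q_{ii},\qquad Ee_ia_i\xi_i\equiv Q_{ii},\qquad Ea_i^2\xi_i\equiv E(e_i-a_i)a_i^3\equiv0 .
\end{gather*}

It remains to find $E\check e_i\vartheta_i$. By Lemma \ref{rules}(d) we may use (\ref{third}). Since $\check\Pi A_l\check\Pi=-A_l$,
\begin{align*}
E\check e_i\check e_l\xi_l&=-\Xi_{li}+\sum_j\kappa_j\check\Pi_{ij}\check\Pi_{lj}Q_{lj},\\
E\check e_i(e_l-a_l)a_l^2&=(I-\Pi)_{il}\pi_l+\sum_j\kappa_j\check\Pi_{ij}(I-\Pi)_{lj}\Pi_{lj}^2 .
\end{align*}
The matrices $\check\Pi\circ Q$ and $(I-\Pi)\circ\Pi\circ\Pi$ have absolute row and column sums $O(\pi^2)$. So the terms with $\kappa_j$ contribute $O(\pi^{5/2})$ after summation against $\Pi_{il}k_l$ or $\Pi_{il}k_l'$.

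For the term $e\Psi$, let a superscript $0$ mean that the $l$th coordinate of a vector is evaluated at $e_l=0$, for each $l$. Then $a-a^0=\pi_\bullet e$ has order $2$, and $\xi-\xi^0=e(\Xi e)-(Q_{ll}e_l^2)_l$ has order $3$. Hence $\Psi-\Psi^0$ has order $4$ and can be dropped from (\ref{third}). Moreover $E\check e_ie_l\Psi_l^0=\check\Pi_{il}E\Psi_l^0$, $E\Psi^0_l\prec\pi^{3/2}$ and $\sum_l|\Pi_{il}\check\Pi_{il}|\le3\pi$. So this term is $\equiv0$, and
\[
E\check e_i\vartheta_i\equiv-k_iS_{3i}-S_{0i}+2S_{2i}+k_i'\pi_i^2-S_{1i}.
\]
Substituting in (\ref{exp}) gives $k_i\{(k_i'-k_i^2)\pi_i^2+S_{2i}-S_{1i}\}+k_i'Q_{ii}$, which is (\ref{d2}).
\end{proof}

By Lemma \ref{score} and (\ref{mgf}), $E\{1_\G\exp(z\T\tilde e)\}\le2\exp(C\|z\|^2)$ for $\|z\|_\infty\le c$. Rescaling shows that $z\T\tilde e=O_p(\|z\|)$ for any deterministic $z$. Writing $z\T\hat a=u^{*\top}\tilde e+(z-u^*)\T\hat a$ and using (\ref{proj}) with $t=c$, we also get
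\begin{equation}\label{subg}
E\{1_\G\exp(z\T\hat a)\}\le2\exp(C\|z\|^2)\quad\text{for all }z .
\end{equation}

\subsection{A global bound without concavity}

The following partition takes the place of concavity. Its first step combines the sampling argument of Clarkson and Shor (1989) with the leave-one-out identity for leverages of Cohen et al.\ (2015). Clarkson, Wang and Woodruff (2019) give a related structure theorem for truncated norms.

\begin{lemma}\label{cells}
Let $V\supset U$ be a subspace with $\dim V\le p_0+m$, and let $r\ge(m+1)\ell$. Then $\{v\in V:N(v)\le r\}$ can be split into $\exp\{o(r)\}$ cells, uniformly in $V,m,r$, as follows. Each cell has a subspace $V'$ of dimension at most $2r/\ell$ such that any $v,v^0$ in the cell satisfy $v-v^0=u+x$, where
\begin{itemize}
\item[(i)] $u\in U$, $\|u\|_\infty\le\tau$ and $\|u\|^2\le8r$;
\item[(ii)] $x\in V'$, and on $O=\{i:|v_i^0|\le\ell\}$ we have $\|x_O\|_\infty\le\tau$ and $\|x_O\|^2\le2r/\ell^2$;
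\item[(iii)] $\mathrm{sign}(v_i^0)v_i\ge\ell-3\tau$ for $i\notin O$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=\ell^{-1/2}$. For an index set $J$, let $U_J$ be spanned by the eigenvectors of the form $\|u_J\|^2$ on $U$ with eigenvalue at most $1/2$. The form has trace at most $\pi|J|$. So $U_J$ has codimension at most $2\pi|J|$ in $U$, and $\|u\|^2\le2\|u_{J^c}\|^2$ on $U_J$.

{\it Step 1.} We construct $\exp\{o(r)\}$ sets $J$ with $|J|\le21r/q$ such that each set $T=\{i:|v_i|>1\}$, with $v\in V$ and $N(v)\le r$, lies in one of them.

For a subspace $L$ and an index set $R$, put $h_i^L(R)=\sup\{z_i^2:z\in L,\ \|z_{R\cup\{i\}}\|\le1\}$. This does not depend on whether $i\in R$. Its sum over $i\in R$ is the dimension of $L$ restricted to $R$. Let $J(R)=\{i:h_i^V(R)>1/\ell\}$.

Fix $T$ and one $v$ that produces it. Let $R$ contain each index independently with probability $q$. The event $R\cap T=\emptyset$ has probability at least $\exp(-2qr)$; condition on it. Then $E\|v_R\|^2\le qr$, and
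\[
qE\sum_{i\notin T}\{h_i^V(R)-h_i^{U_T}(R)\}\le\dim V-\dim U_T\le2r/\ell ,
\]
with nonnegative summands. By T2, with probability at least $3/4$ we have $\|u_R\|^2\ge q\|u\|^2/4$ on $U_T$. In that case $h_i^{U_T}(R)\le4\pi/q\le1/(2\ell)$ for all $i$. Two uses of Markov's inequality show that
\begin{equation}\label{good}
\|v_R\|^2\le4qr,\qquad|J(R)|\le17r/q
\end{equation}
with conditional probability at least $1/4$. There are at most $(n+1)^r$ sets $T$. By independent repetition and a union bound, some list of $\lceil8r\exp(2qr)\ln(n+1)\rceil$ sets $R$ contains, for every $T$, one that satisfies (\ref{good}).

Take a listed $R$ with $|J(R)|\le17r/q$. For $i\notin J(R)$ and $z\in V$ we have $z_i^2\le2\|z_R\|^2/\ell$. By T3, $\{z\in V:\|z_R\|^2\le4qr\}$ splits into $\exp(Cqr)$ classes on which these coordinates vary by at most $1/2$. From each class that contains a vector $z$ with $N(z)\le r$, choose one, and form $J=J(R)\cup\{i:|z_i|>1/2\}$. These sets have the required properties.

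{\it Step 2.} Assign each $v$ to one such $J$ containing its set $T$, so that $\|v_{J^c}\|^2\le r$. Let $V'=\{w\in V:w_{J^c}\perp U_J\}$. Then $V=V'\oplus U_J$ and $\dim V'\le m+2\pi|J|\le2r/\ell$. Write $v=w+u'$ accordingly; then $\|w_{J^c}\|^2\le r$ and $\|u'\|^2\le2r$. We subdivide three times.

First, by T3, split the possible $u'$ into $\exp(Cr\pi\ell/\tau^2)$ sets of sup-norm diameter at most $\tau$. Fix a point $\tilde u$ in each.

Second, by T4, split the possible $w_{J^c}$ into $(5\ell)^{2r/\ell}$ sets of Euclidean diameter at most $r^{1/2}/\ell$. By T3, split each of these into $\exp\{Cr/(\ell\tau^2)\}$ sets of sup-norm diameter at most $\tau$.

Third, record whether $w_i+\tilde u_i>t$, for all $i\in J$ and $t\in\ell^{-2}\mathbb Z\cap[-2\ell,2\ell]$. These are at most $Cr\ell^4$ inequalities, so T4 allows at most $(C\ell^5)^{2r/\ell}$ patterns.

Each count is $\exp\{o(r)\}$. For two vectors in one cell, let $u$ and $x$ be the differences of their components in $U_J$ and $V'$. The first subdivision gives (i), and the second controls $x$ on $J^c$. The third gives $|x_i|\le\ell^{-2}$ on $J\cap O$, which completes (ii). It also gives (iii), because $O^c\subset J$.
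\end{proof}

Large coordinates are handled by an envelope argument in the manner of Wald (1949). Let $I_n(x)=[x-3\tau,x+3\tau]$ if $|x|\le\ell$, and $I_n(x)=\{t:\mathrm{sign}(x)t\ge\ell-1\}$ otherwise.

\begin{lemma}\label{env}
For $\alpha\in(0,1)$ there are $c_1>0$ and $\epsilon_n\to0$ such that, for all $i$ and $x$,
\[
E\sup_{t\in I_n(x)}\exp\{\alpha f_i(t)\}\le\exp\{-c_1\min(x^2,1)\}+\epsilon_n .
\]
\end{lemma}

\begin{proof}
If $t$ corresponds to the natural parameter $\theta$, then
\[
-\ln E\exp\{\alpha f_i(t)\}=\alpha b(\theta)+(1-\alpha)b(\theta_i)-b\{\alpha\theta+(1-\alpha)\theta_i\}.
\]
This is at least $ct^2$ for small $t$, and it increases as $\theta$ moves away from $\theta_i$. Since $g$ is monotone, $E\exp\{\alpha f_i(t)\}\le\exp\{-c_1\min(t^2,1)\}$ for all $t$.

Suppose the lemma fails for this $c_1$. Pass to a subsequence on which the excess stays away from zero, the true means converge in $\mathcal K$, and $x_n\to x\in[-\infty,\infty]$. The sets $\Theta_n$ of natural parameters corresponding to $I_n(x_n)$ are then nonempty. By monotonicity and continuity of $g$, they shrink to a point of $[-\infty,\infty]$. Since $\ln f(y;\theta)$ is concave in $\theta$, $f(y;\theta)$ has a limit at that point. Thus $\sup_{\Theta_n}f(y;\theta)$ has the same pointwise limit as $f(y;\theta'_n)$, for any $\theta'_n\in\Theta_n$.

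Let $\bar f(y)=\sup_\theta f(y;\theta)$, and let $\theta_\pm$ correspond to the ends of $\mathcal K$. The integrands of the two expectations, with and without the supremum, are dominated by $C\bar f^\alpha\{f(\cdot;\theta_-)^{1-\alpha}+f(\cdot;\theta_+)^{1-\alpha}\}$. This is integrable, since Chernoff's bound on the two tails gives $P_\theta\{\bar f(y)>tf(y;\theta)\}\le2/t$. So the two expectations have the same limit, a contradiction.
\end{proof}

\begin{lemma}\label{key}
For $\alpha\in(0,1)$ there are $c>0$ and an event $\G$ with $P(\G)\to1$ such that, uniformly over $m\ge0$ and subspaces $V\supset U$ with $\dim V\le p_0+m$,
\[
E\Big[1_\G\exp\Big(\alpha\sup_{v\in V}\{F(\hat a+v)-F(\hat a)+cN(v)\}\Big)\Big]\le\exp\{\tfrac12\|d\|^2+o(r_m)\},
\]
where $r_m=(m+1)\ell+\Gamma_n$.
\end{lemma}

\begin{proof}
Fix $\alpha<\alpha_1<\alpha_2<1$. Take $c_1,\epsilon_n$ from Lemma \ref{env} for $\alpha_1$, and let $\delta=(\tau+\epsilon_n)^{1/3}$. Let $\psi_i'$ be the centred version of $k_ie_i1\{|e_i|\le\delta^{-1/2}\}$, and put $\psi_i''=|k_ie_i-\psi_i'|+C\delta(1+|e_i|)$. These variables are uniformly subexponential, and $\max_iE\psi_i''\to0$. Using T1, shrink the event $\G$ of Lemma \ref{score} so that on it
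\[
\|e\|_\infty\le C\ell,\quad\|\Pi[\psi']\Pi\|+\|\Pi[\psi'']\Pi\|=o(1),\quad|d\T(I-\Pi)\tilde e|\le(\ell+\Gamma_n)^{3/4}.
\]

Fix $r\ge r_m$, a cell of Lemma \ref{cells}, and a point $v^0$ in it. Let $S=\{i:|v_i^0|>\delta\}$, so that $(\tau+\epsilon_n)|S|\le\delta r$. For $v=v^0+u+x$ in the cell, put $z^0=v^0_{S^c}$ and $z=z^0+u$. Then $v_{S^c}=z-u_S+x_{S^c}$, and
\begin{equation}\label{near}
\|z\|^2\le Cr,\quad\|v_{S^c}-z\|\le C\delta^2r^{1/2},\quad N(v)=N(v_S^0)+\|z\|^2+o(r).
\end{equation}

Call a quantity \emph{negligible} if on $\G$ it is bounded in absolute value, over the whole cell, by a variable $Z$ with $E\{1_\G\exp(KZ)\}\le\exp\{o(r)\}$ for each fixed $K$. Here $o(r)$ is uniform in $V$, $r$ and the cell. Finite sums of negligible quantities are negligible. So are maxima of $\exp\{o(r)\}$ uniformly negligible ones.

{\it Step 1: four negligible terms.}

(a) By (\ref{mgf}), $\tau\sum_{i\in S}(1+|e_i|)$ is negligible. Hence so are $\sum_{i\in S}f_i(\hat a_i)$ and $G\T u_S$.

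(b) The vector $x_{S^c}$ ranges over a subset of a symmetric convex body of dimension at most $2r/\ell$, whose points have sup norm at most $\tau$ and squared norm at most $2r/\ell^2$. At each fixed point $x'$ of the body, $G\T x'$ is negligible by Lemma \ref{score}, (\ref{mgf}) and (\ref{subg}). The supremum is at most twice the maximum over a $1/2$-net of size $5^{2r/\ell}$. So $G\T x_{S^c}$ is negligible.

(c) We have $\sum_{S^c}\psi_i''v_i^2\le3\sum_{S^c}\psi_i''\{(z_i^0)^2+u_i^2+x_i^2\}$. The first part has mean $o(r)$, and its coefficients are at most $\delta^2$ with sum of squares at most $\delta^2r$. It is therefore negligible. The other two parts are $o(r)$ on $\G$.

(d) By (\ref{near}) and $|\psi_i'|\le C\delta^{-1/2}$, on $\G$,
\[
\sum_{S^c}\psi_i'v_i^2=\sum_i\psi_i'(z_i^0)^2+2u\T\Pi(\psi'z^0)+o(r).
\]
The first sum on the right is sub-Gaussian with variance factor $C\delta r$. For the next term we use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Let $\mathsf g$ be standard normal in $\mathbb R^n$. For small $c$, Hoeffding's lemma gives
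\[
E\exp\{c\delta^{-1}\|\Pi(\psi'z^0)\|^2\}\le E\exp\{Cc\delta^{-2}\|[z^0]\Pi\mathsf g\|^2\}\le\exp(C\pi r/\delta^2),
\]
because $\Pi[z^0]^2\Pi$ has norm at most $\delta^2$ and trace at most $\pi r$. Since $Kr^{1/2}t\le ct^2/\delta+CK^2\delta r$ for all $t$, this term is negligible too.

{\it Step 2: the main term.} On $S$ we have $f_i(\hat a_i+v_i)\le\bar f_i:=\sup_{I_n(v_i^0)}f_i$. On $S^c$, (\ref{der}) gives
\[
f_i(\hat a_i+v_i)-f_i(\hat a_i)\le G_iv_i-\tfrac12(1-\psi_i'-\psi_i'')v_i^2 .
\]
Write $\lesssim$ for inequality up to a negligible term. Step 1, (\ref{near}) and Lemma \ref{score} yield
\begin{align*}
F(\hat a+v)-F(\hat a)&\lesssim\sum_S\bar f_i+G\T z-\tfrac12\|z\|^2\\
&\lesssim\sum_S\bar f_i+\tilde e\T(I-\Pi)(z-d)-\tfrac12\|z-d\|^2+\tfrac12\|d\|^2 .
\end{align*}

Let $u^*$ be the point of $U\cap[-\tau,\tau]^n$ nearest to $d-z^0$, and put $w=z^0-d+u^*$. This vector is deterministic. It satisfies $\|w\|\le\|z-d\|$, $\|w\|_\infty\le2\delta$, $\|w_S\|_\infty\le2\tau$ and $z-d-w\in U$. By (\ref{proj}), $|\hat a\T w|\le Cr/(\ell\tau)=o(r)$ on $\G$. The terms $\zeta\T w$ and $e\T w_S$ are negligible. Hence $\tilde e\T(I-\Pi)(z-d)\lesssim e\T w_{S^c}$. Define
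\[
Y=\sum_S\bar f_i+c_1N(v_S^0)+e\T w_{S^c}-\tfrac{\alpha_2}2\|w\|^2 .
\]
By independence, Lemma \ref{env} and (\ref{mgf}), $E\exp(\alpha_1Y)\le(1+C\epsilon_n)^{|S|}=\exp\{o(r)\}$.

We also have $(1-\alpha_2)\|z-d\|^2+(\alpha^{-1}-1)\|d\|^2\ge(1-\alpha_2)\|z\|^2/2$. With $2c=\min\{c_1,(1-\alpha_2)/4\}$, (\ref{near}) therefore gives, on the whole cell,
\[
F(\hat a+v)-F(\hat a)+2cN(v)\lesssim Y+\|d\|^2/(2\alpha).
\]

{\it Step 3: summation.} By H\"older's inequality and summation over the cells,
\[
E\Big[1_\G\exp\Big(\alpha\sup_{v\in V,\,N(v)\le r}\{F(\hat a+v)-F(\hat a)+2cN(v)\}\Big)\Big]\le\exp\{\tfrac12\|d\|^2+o(r)\}.
\]
Apply this with $r=2^tr_m$, $t\ge0$. For $t\ge1$, replacing $2c$ by $c$ on the shell $r/2<N(v)\le r$ gains a factor $\exp(-\alpha cr/2)$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{lr}]
Put $p'=p-p_0$, and fix $\alpha\in(0,1)$ and $\epsilon'>0$. Apply Lemma \ref{key} and Markov's inequality to the at most $\binom{p'}m$ spaces $V_s$ with $m(s)=m$. Except with probability $P(\G^c)+\sum_{m\ge0}\exp(-\epsilon'r_m/2)\to0$, all $s$ and all $v\in V_s$ satisfy
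\begin{equation}\label{all}
F(\hat a+v)-F(\hat a)+cN(v)\le\alpha^{-1}\Big\{\ln\binom{p'}{m(s)}+\tfrac12\|d\|^2+\epsilon'r_{m(s)}\Big\}.
\end{equation}

By (\ref{der}) and Lemma \ref{score},
\begin{equation}\label{quad}
F(\hat a+v)-F(\hat a)=d\T v-\tfrac12\|v\|^2+o_p(r_0)
\end{equation}
for deterministic $v$ with $\|v\|_\infty\to0$ and $\|v\|^2\le Cr_0$. Since $\pi r_0\to0$, T1 shows that (\ref{quad}) also holds uniformly over $v\in U$ with $\|v\|^2\le Cr_0$.

By (\ref{all}), any $v\in U$ with $F(\hat a+v)\ge F(\hat a)$ has $N(v)\le Cr_0$. On $U$ we have $N(v)\ge\min(\|v\|^2,1/\pi)$, so such $v$ have $\|v\|^2\le Cr_0$. Therefore
\begin{equation}\label{base}
\sup_UF=F(\hat a)+\tfrac12\|\Pi d\|^2+o_p(r_0).
\end{equation}

(1) Combine (\ref{all}) and (\ref{base}), with $\alpha$ close to $1$ and $\epsilon'$ small, and use $\|d\|^2\le C\Gamma_n$.

(2) Let $j=j(s)$, and let $\Pi'$ project onto the columns of $W^{1/2}X(s\cap s_0)$. The projection $\Pi-\Pi'$ has rank $j$, and there are at most $n^j$ choices of it. By (\ref{subg}), T4 and a union bound, with probability tending to one $\|(\Pi-\Pi')\hat a\|^2\le Cj\ell$ for all $s$.

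If $u=W^{1/2}X(\beta-\beta_0)$ with $\beta$ supported in $s$, then $u-\Pi'\hat a$ has the same form. The weights are bounded below, so
\[
c\Delta(s)\le N(u-\Pi'\hat a)\le2N(u-\hat a)+Cj\ell .
\]
Now use (\ref{all}) with $\alpha=1/2$ and $v=u-\hat a$, together with $\sup_UF\ge F(\hat a)$.

(3) Take $v=d'$ in (\ref{quad}) and subtract (\ref{base}).

(4) Let $t=(2\ln p/n)^{1/2}\to0$. For $j\notin s_0$ take the column $W^{-1/2}(z^j+d/t)$, where the $z^j$ are independent vectors of random signs. Put $a'=\hat a+d$. Then $a'+tz^j\in V_{s_0\cup\{j\}}$, and $F(a')=\sup_UF+B_n+o_p(r_0)$ by (\ref{quad}) and (\ref{base}).

For a sign vector $z$ we have the identity
\[
F(a'+tz)-F(a')=t\sum_iz_iD_i+\tfrac12t^2\sum_iD_i',
\]
where $D_i$ and $D_i'$ are the first and second central difference quotients of $f_i$ at $a_i'$ with step $t$. They do not depend on $z$. By (\ref{der}), on $\G$ they equal $e_i$ and $-1+k_ie_i$, up to $o(1)(1+|e_i|)$. So the second term is $-\{1+o_p(1)\}\ln p$.

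Fix a small $\epsilon'>0$. For a large constant $C$, $\sum_iD_i^21\{|e_i|\le C\}\ge(1-\epsilon')n$ with probability tending to one. Given the responses, apply T5 to these coordinates. The sum over the remaining coordinates is independent and symmetric. Thus
\[
P\Big\{t\sum_iz_iD_i\ge2(1-\epsilon')\ln p\ \Big|\ y\Big\}\ge\tfrac12p^{-(1-\epsilon'^2)} .
\]
With probability tending to one, at least one of the $p'\ge p/2$ vectors $z^j$ achieves this. Take $\epsilon'=\epsilon/3$. By Fubini's theorem and Markov's inequality, the conclusion holds for all fixed sign matrices outside a set of vanishing probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Half the penalty for $m$ additional covariates is
\[
\mathrm{pen}(m)=\frac{m\ell}2+\gamma\ln\binom{p'}m-\gamma\ln\binom{p_0+m}m\ \ge\ m\Big\{\frac\ell2+\gamma\ln\frac p{\max(m,p_0)}-3\gamma\Big\}.
\]
Since $\mathrm{pen}(1)\le\lambda_n$, part (2) follows from Theorem \ref{lr}(4).

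For part (1) we may assume $\epsilon\le1/2$. The hypothesis gives $B_n+\epsilon\Gamma_n\le C\ln(np)$. Hence $\varsigma=1+\epsilon+(B_n+\epsilon\Gamma_n)/\ln p$ is $o(\ell)$, and $\lambda_n\ge\varsigma\ln p+\epsilon\ell$. We claim that
\[
\frac\ell2+\gamma\ln\frac p{\max(m,p_0)}\ge\varsigma\ln\frac pm+\epsilon\ell\qquad(1\le m\le p').
\]
This is immediate for $m\le p_0$. For $m>p_0$, the affine function $\ell/2+(\gamma-\varsigma)x$ is at least $\epsilon\ell$ at $x=0$ and at $x=\ln(p/p_0)$, hence also at $x=\ln(p/m)$.

Now $m\{1+\ln(p/m)\}$ is at least $\ln\binom{p'}m$ and at least $\ln p$. It follows that
\begin{equation}\label{pen}
\mathrm{pen}(m)\ge(1+\epsilon)\ln\binom{p'}m+B_n+\epsilon\Gamma_n+\epsilon m\ell/2 .
\end{equation}

Choose $K_1\ge2$ with $(1+\epsilon/8)K_1/(K_1-1)\le1+\epsilon$. Let $s\ne s_0$, $m=m(s)$ and $j=j(s)$.

Suppose first that $m\ge K_1j$. Then $m-j\ge1$, and concavity of $m\mapsto\ln\binom{p'}m$ gives $\ln\binom{p'}m\le\frac m{m-j}\ln\binom{p'}{m-j}$. Theorem \ref{lr}(1), with $\epsilon/8$ in place of $\epsilon$, and (\ref{pen}) yield $\Lambda(s)\le\Lambda(s\cup s_0)<\mathrm{pen}(m-j)$. That is, $\EBIC(s)>\EBIC(s_0)$.

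Suppose next that $m<K_1j$. The two penalties differ by at most $Cj\ln(np)$, and $\Gamma_n\le C\ln(np)$. By Theorem \ref{lr}(2), $\EBIC(s)>\EBIC(s_0)$ whenever $\Delta(s)\ge K_2j\ln(np)$, for a large constant $K_2$. Take $K=\max(K_1,K_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Part (2) was proved in Example 1. For part (1), bounded entries and (\ref{reg}) give $\pi\le Cp_0/n$. Hence $B_n+\Gamma_n=o\{\ln(np)\}$ and C3 holds, so Theorem \ref{main}(1) applies with $\epsilon/2$.

If $m(s)<Kj(s)$, then $|s\cup s_0|\le(K+1)p_0$. For large $K'$, (\ref{reg}) gives
\[
\Delta(s)\ge c_{K+1}\min\{K'j(s)\ln(np),\,n\}\ge Kj(s)\ln(np).
\]
So $\mathcal A$ contains every $s\ne s_0$.
\end{proof}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. {\it Electron. J. Stat.} 9, 567--607.
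\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} 95, 759--771.
\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statist. Sinica} 22, 555--574.
\item Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. {\it Discrete Comput. Geom.} 4, 387--421.
\item Clarkson, K. L., Wang, R. and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. {\it Proc. ICML}.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. {\it Proc. ITCS}.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. {\it Electron. Commun. Probab.} 17.
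\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
\item Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815.
\item McCullagh, P. and Nelder, J. A. (1989). {\it Generalized Linear Models}, 2nd ed. Chapman and Hall.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Math.} 1206, 167--241.
\item Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. {\it Biometrika} 90, 533--549.
\item Stout, W. F. (1974). {\it Almost Sure Convergence}. Academic Press.
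\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Ann. Math. Statist.} 20, 595--601.
\end{description}}

\end{document}
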